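# The Approximability of Itakura–Saito and Other Barrier Clustering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bregman $k$-median problem, with $k$ part of the input, for divergences generated by a logarithmically homogeneous self-concordant barrier. The main examples are the Itakura–Saito divergence, the LogDet divergence, and the Kullback–Leibler divergence between Gaussians. We prove that Itakura–Saito $k$-median in dimension four is $\mathcal{NP}$-hard to approximate within any constant. Unless $\mathcal{NP}$ has quasi-polynomial time algorithms, it cannot be approximated within $2^{(\log n)^{1/2-\epsilon}}$, where $n$ is the number of points. The same holds for every computable barrier divergence whose cone satisfies a simple condition on its faces. We also show that the exponent $1/2$ is optimal. For every computable barrier divergence with barrier parameter $\nu$, we give a randomized polynomial time algorithm that uses at most $k$ centers and has ratio $\nu^2\,2^{O(\sqrt{\log n\log\log n})}$. The algorithm needs no bound on the spread of the input.

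## 1 Introduction

In the Bregman $k$-median problem, we choose $k$ centers so as to minimize the total divergence from the input points to their centers. It is the problem that Lloyd's heuristic tries to solve [5], and Euclidean $k$-means is its best known case. Another of its oldest cases is quantization of speech spectra under the Itakura–Saito divergence [20].

Most of what is known about this problem comes from comparing it with Euclidean $k$-means. Algorithms typically assume that the input lies in a region where the divergence is close to a Mahalanobis distance [1, 3]. Their guarantees deteriorate as the region grows. In the other direction, Ackermann, Blömer, and Scholz [2] placed Euclidean instances in a tiny region of the domain, and so proved $\mathcal{NP}$-hardness for essentially every smooth Bregman divergence, already in the plane. They obtained no non-approximability result for $k$-median, but noted that such a result for Euclidean $k$-means would carry over. In fixed dimension this route has since been closed, because Euclidean $k$-means has an approximation scheme there [14, 16].

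This leaves a basic question. Is clustering with a standard Bregman divergence in fixed dimension really harder than Euclidean clustering, and by how much? We answer it for the Itakura–Saito divergence in dimension at least four, and for a large class of related divergences. Table 1 summarizes the situation.

| | lower bounds | upper bounds |
|---|---|---|
| Euclidean $k$-means | APX-hard for unbounded $d$ [4] | $1+\epsilon$ for fixed $d$ [14, 16]; $O(1)$ for all $d$ [17] |
| Kullback–Leibler | $\mathcal{NP}$-hard for $d\ge2$ [2] | $O(\log n)$ [11] |
| Itakura–Saito, earlier work | $\mathcal{NP}$-hard for $d\ge2$ [2] | polynomial in the spread and $\log k$ [1] |
| Itakura–Saito, this paper | $2^{(\log n)^{1/2-\epsilon}}$ for $d\ge4$ | $d^2\,2^{O(\sqrt{\log n\log\log n})}$, randomized |

*Table 1: Approximability when $k$ is part of the input. The spread is the ratio of the largest to the smallest input coordinate. Our lower bound assumes that $\mathcal{NP}$ has no quasi-polynomial time algorithms.*

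### 1.1 The Bregman $k$-median problem

Let $\phi$ be strictly convex and differentiable on an open convex set $\mathbb X\subseteq\mathbb R^d$. Its Bregman divergence is
$$\mathrm D(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle .$$
Given a set $P\subseteq\mathbb X$ of $n$ rational points and an integer $k$, we seek a set $C\subseteq\mathbb X$ of at most $k$ centers that minimizes $\sum_{p\in P}\min_{c\in C}\mathrm D(p,c)$. We write $\mathrm{opt}$ for the minimum.

The best center for a cluster $S$ is its centroid $c_S$ [5], and
$$\mathrm{cost}(S)=\sum_{p\in S}\mathrm D(p,c_S)=\sum_{p\in S}\bigl(\phi(p)-\phi(c_S)\bigr). \tag{1}$$
A solution can therefore also be given as a partition $\mathfrak P$ of $P$, with $\mathrm{cost}(\mathfrak P)=\sum_{S\in\mathfrak P}\mathrm{cost}(S)$. Running times are measured in the encoding length of the input.

### 1.2 Barrier divergences

Let $\mathbb X$ be an open convex cone that contains no line. Let $\phi:\mathbb X\to\mathbb R$ be three times continuously differentiable, have positive definite Hessian, and tend to infinity at every boundary point. Put $\|h\|_x=(h^\top\nabla^2\phi(x)h)^{1/2}$. We call $\mathrm D$ a *barrier divergence with parameter $\nu$* if
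$$\phi(tx)=\phi(x)-\nu\ln t\qquad\text{and}\qquad|\nabla^3\phi(x)[h,h,h]|\le2\|h\|_x^3 \tag{2}$$
for all $x\in\mathbb X$, $t>0$, and $h\in\mathbb R^d$. These generators are the logarithmically homogeneous self-concordant barriers of Nesterov and Nemirovskii [22]. The two standard examples are the following.

- The *Itakura–Saito divergence* $\sum_i\bigl(p_i/q_i-\ln(p_i/q_i)-1\bigr)$ on $\mathbb R^d_{>0}$. Here $\phi(x)=-\sum_i\ln x_i$ and $\nu=d$.
- The *LogDet divergence* $\operatorname{tr}(XY^{-1})-\ln\det(XY^{-1})-m$ on positive definite $m\times m$ matrices. Here $\phi=-\ln\det$ and $\nu=m$.

### 1.3 Related work

Chaudhuri and McGregor [11] gave an $O(\log n)$-approximation for Kullback–Leibler $k$-median that needs no similarity assumption. Cicalese and Laber [13] proved APX-hardness of the closely related entropy impurity problem in unbounded dimension. For the Itakura–Saito divergence with $k$ part of the input, we know of no earlier $n^{o(1)}$-approximation that is independent of the spread. We also know of no earlier superconstant lower bound for it in fixed dimension with unrestricted centers.

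Our reduction passes through a problem in which centers must dominate the points they serve. Nagarajan et al. [21] studied this constraint under the name *container selection*. They charge each point the norm of its center and obtain an approximation scheme in fixed dimension. We charge only the difference between center and point, which turns out to be much harder to approximate.

We use several known ideas. Amplifying a constant gap by composing an instance with itself is familiar from the longest path problem [18]. Our starting point, the APX-hardness of covering points by axis-parallel segments, is known [19]. We include a short proof by edge subdivision, in the manner of Chan and Grant [8]. The metric of a barrier was studied by Nesterov and Todd [23]. The algorithm uses the filtering of Charikar et al. [9], the matching of bundles of Charikar and Li [10], random metric partitions [6, 7], and a greedy rule in the style of Plesník [24].

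### 1.4 Our contribution

We need two conditions. A barrier divergence is *computable* if, at rational points, $\mathrm D$ can be evaluated within a factor of two in polynomial time and $|\phi|$ is polynomially bounded in the encoding length.

It is *deep* if there are rational vectors $v_1,v_2,v_3\in\overline{\mathbb X}$ and $v_4\in\mathbb X$, and linear forms $\lambda_1,\dots,\lambda_4$ that are nonnegative on $\mathbb X$, such that
$$\lambda_j(v_j)>0\qquad\text{and}\qquad\lambda_j(v_i)=0\quad\text{for } i<j. \tag{3}$$
Apart from rationality, this says that the cone has three strictly nested, nonzero, proper exposed faces. The Itakura–Saito and LogDet divergences are computable, and they are deep for $d\ge4$ and $m\ge4$, respectively (Section 3.4).

**Theorem 1.** *Fix a computable, deep barrier divergence. Unless $\mathcal P=\mathcal{NP}$, its $k$-median problem has no polynomial time constant factor approximation.*

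**Theorem 2.** *Fix a computable, deep barrier divergence and $0<\epsilon<1/2$.*

*(a) Unless $\mathcal{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}N})$, no polynomial time algorithm for its $k$-median problem has ratio $2^{(\log n)^{1/2-\epsilon}}$, and none has ratio $2^{(\log k)^{1-\epsilon}}$.*

*(b) Unless $\mathcal{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{N^\eta})$, none has ratio $2^{o(\sqrt{\log n/\log\log n})}$.*

*Both statements hold for randomized algorithms if DTIME is replaced by BPTIME.*

Under the assumption in (a), the similarity parameter therefore cannot be removed from $O(\log k)$-type guarantees such as that of [1], by any polynomial time algorithm.

**Theorem 3.** *For every computable barrier divergence with parameter $\nu$, a randomized polynomial time algorithm returns at most $k$ centers whose cost, with probability at least $2/3$, is at most*
$$\nu^2\,2^{O(\sqrt{\log n\log\log n})}\cdot\mathrm{opt}.$$
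*The implied constant is absolute. For the Itakura–Saito and LogDet divergences, the dimension may be part of the input.*

**Corollary 4.** *Assume $\mathcal{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$, and fix a computable, deep barrier divergence. The infimum of all $c$ for which its $k$-median problem has a randomized polynomial time $O(2^{(\log n)^c})$-approximation is exactly $1/2$.*

Both bounds reflect the same mechanism. Moving a center can force other centers to move at a much smaller scale, and each such step can lose a further factor. An input with $n$ points has room for about $\sqrt{\log n}$ sufficiently separated scales.

### 1.5 Organization

Section 2 proves a gap for the dominance problem. Section 3 develops the geometry of barrier divergences and derives Theorems 1 and 2. Section 4 proves Theorem 3, and Section 5 lists open problems.

## 2 Hardness of the dominance $k$-median problem

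In this section, vectors are compared coordinatewise and $\|\cdot\|$ is the maximum norm. An instance of the *dominance $k$-median problem* is a multiset $Y\subseteq\mathbb Z^4$ and an integer $k$. We choose at most $k$ centers and assign each $y\in Y$ to a center $c\ge y$, at cost $\|c-y\|$. Equivalently, we choose a partition $\mathfrak P$ into at most $k$ parts to minimize
$$\mathrm{waste}(\mathfrak P)=\sum_{S\in\mathfrak P}\ \sum_{y\in S}\|\max S-y\|,$$
where $\max S$ is the coordinatewise maximum.

### 2.1 A covering problem in four dimensions

A *tight system of size $N$* consists of distinct vectors $a_1,\dots,a_m$ and vectors $b_1,\dots,b_{m'}$ in $\{-N,\dots,-1\}^4$, where $2\le m\le N$ and $1\le m'\le N$. We require that every $b_j$ is dominated by some $a_i$, and that
$$b_j\le a_i\quad\Longrightarrow\quad b_j\text{ and }a_i\text{ agree in some coordinate.} \tag{4}$$
A *cover* is a set of indices $i$ whose vectors $a_i$ together dominate all $b_j$. Let $\omega$ be the minimum size of a cover.

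**Lemma 5.** *There is a constant $\gamma>1$ such that, given a tight system and an integer $s$, it is $\mathcal{NP}$-hard to distinguish $\omega\le s$ from $\omega\ge\gamma s$.*

*Proof.* For some $\gamma_0>1$, it is $\mathcal{NP}$-hard to distinguish whether the vertex cover number $\mathrm{vc}$ of a graph $(V,E)$ of maximum degree three is at most a given $s_0$ or at least $\gamma_0s_0$ [12]. We may assume $s_0\ge|E|/3$.

Number the vertices and the edges starting from 1. For each edge $e=\{u,v\}$ with $u<v$, create the points $(e,2u)$, $(e,2u+1)$, $(e,2v)$ and the vertical segments $\{e\}\times[2u,2u+1]$ and $\{e\}\times[2u+1,2v]$. For each vertex $v$, create the horizontal segment $[0,|E|]\times\{2v\}$.

Every edge needs a vertical segment for its middle point. If both of its vertical segments are used, one can be replaced by a horizontal segment. The horizontal segments then form a vertex cover. Conversely, a vertex cover and one suitable vertical segment per edge cover all points. So the minimum number of segments is $|E|+\mathrm{vc}$.

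Map a segment $[x_1,x_2]\times[y_1,y_2]$ to $(x_2,-x_1,y_2,-y_1)$, and a point $(x,y)$ to $(x,-x,y,-y)$. Containment becomes domination. Property (4) holds because $x_1=x_2$ or $y_1=y_2$. A common translation makes all coordinates negative, with $N=O(|V|+|E|)$. Take $s=|E|+s_0$ and $\gamma=(3+\gamma_0)/4$. □

### 2.2 Recursive amplification

We arrange copies of a tight system along a tree. Each node other than the root owns one center, which normally serves the clients of that node. The center can be *raised* to serve clients of the parent. It is then too far from its own clients, and these must be served by raising a cover of the children.

Fix an integer $L\ge1$ and put
$$k=m+m^2+\dots+m^L,\qquad G=2kN^2,\qquad R=8kG,\qquad U=R^{2L+1}.$$
Take the complete $m$-ary tree of height $L$, with the leaves at height 0. The root has position $\pi(\mathrm{root})=0$. If $v$ has height $\ell\ge1$, its $i$-th child $v_i$ has position $\pi(v_i)=\pi(v)+R^{2\ell}a_i$. Let $\mathbf 1=(1,1,1,1)$. The multiset $Y$ contains the following points.

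- **Anchors.** Every non-root node $v$ of height $\ell$ has an anchor at $\pi(v)$. Its multiplicity is $R^{2(L-\ell)}$ if $\ell\ge1$, and $GR^{2L}$ if $\ell=0$.
- **Clients.** Every node $v$ of height $\ell\ge1$ has, for each $j$, a client at $\pi(v)+R^{2\ell}b_j+R^{2\ell-1}\mathbf 1$. Its multiplicity is $R^{2(L-\ell)+1}$.

There are exactly $k$ anchors. The total number $n$ of points satisfies $R^{2L}\le n\le U$, and all coordinates have absolute value at most $R^{2L+2}\le n^2$. Hence
$$\log k=O(L\log N),\qquad\log n=O(L^2\log N). \tag{5}$$

**Lemma 6.** *The minimum waste of $(Y,k)$ lies between $\omega^LGU$ and $(\omega^L+1)GU$.*

*Proof.* For the upper bound, fix a minimum cover. Call a node *raised* if its path from the root uses only indices in the cover. For each non-root node $v$ of height $\ell$, open a center at $\pi(v)+R^{2\ell+1}\mathbf 1$ if $v$ is raised, and at $\pi(v)$ otherwise.

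The clients of a node that is not raised are dominated by its own center. Each client of a raised node is dominated by the center of a raised child. In both cases the distance is at most $NR^{2\ell}$, so a client pays at most $NU$, counting multiplicity. An internal anchor pays at most $U$. These payments total at most $k(N^2+1)U\le GU$. Each of the $\omega^L$ raised leaves pays $GU$, and the other leaves pay nothing.

For the lower bound, suppose that some solution costs less than $\omega^LGU\le kGU=RU/8$. We may assume that all copies of a point use the same center. Then a client at height $\ell$ is within $R^{2\ell+1}/8$ of its center. The anchor of a node $v$ of height $\ell$ has its center in the box
$$A(v)=\pi(v)+[0,R^{2\ell+2}/8]^4 .$$

Let $Z(v)$ be the cube of radius $R^{2\ell+2}/4$ around $\pi(v)$. It contains $A(v)$, the centers used by the clients of $v$, and the cubes $Z(v_i)$ of the children. The cubes $Z(v_i)$ have radius $R^{2\ell}/4$, so they are pairwise disjoint. Since $a_i\le-\mathbf 1$, they lie strictly below $\pi(v)$ in every coordinate, and in particular they miss $A(v)$.

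It follows that the $k$ boxes $A(u)$ are pairwise disjoint, and that $A(u)$ meets $Z(v)$ only if $u$ belongs to the subtree of $v$. So each $A(u)$ contains exactly one center $c(u)$, and there are no other centers.

Now call the root raised, and call a non-root node $u$ of height $\ell$ raised if $\|c(u)-\pi(u)\|\ge R^{2\ell+1}$. We claim that the raised children of a raised node $v$ of height $\ell\ge1$ form a cover.

Let $y$ be the $j$-th client of $v$. Its center lies in $Z(v)$, so it is $c(u)$ for some $u$ in the subtree of $v$. We cannot have $u=v$: the root owns no center, and for any other raised node $y\le\pi(v)\le c(v)$ gives $\|c(v)-y\|\ge R^{2\ell+1}$. Thus $u$ lies in the subtree of a child $v_i$.

From $y\le c(u)\in Z(v_i)$ we get $b_j\le a_i+\frac14\mathbf 1$, and so $b_j\le a_i$ by integrality. By (4), the two vectors agree in some coordinate $t$. Therefore
$$c(u)_t\ge y_t=\pi(v_i)_t+R^{2\ell-1}.$$
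The centers of proper descendants of $v_i$ lie below $\pi(v_i)$. Hence $u=v_i$, and $v_i$ is raised. This proves the claim.

By the claim, at least $\omega^L$ leaves are raised. Each of their anchors pays at least $GR^{2L}\cdot R=GU$, a contradiction. □

## 3 Hardness of barrier $k$-median problems

### 3.1 The metric of a barrier

We use the following standard facts about a barrier with parameter $\nu$ [22, Sections 2.1 and 2.3, Appendix 1]. They hold for all $x\in\mathbb X$ and all vectors $h,h'$.

- **(B1)** $|\nabla^3\phi(x)[h',h,h]|\le2\|h'\|_x\|h\|_x^2$.
- **(B2)** If $\|h\|_x<1$, then $x+h\in\mathbb X$.
- **(B3)** $\nu\ge1$, $\langle\nabla\phi(x),x\rangle=-\nu$, and $|\langle\nabla\phi(x),h\rangle|\le\sqrt\nu\,\|h\|_x$.
- **(B4)** $\phi(x+v)\le\phi(x)$ for all $v\in\overline{\mathbb X}$.

Measure the length of a curve $x(t)$ in $\mathbb X$ by $\int\|x'(t)\|_{x(t)}\,dt$, and let $\delta$ be the resulting metric. By (B1), the function $x\mapsto\ln\|h\|_x$ is 1-Lipschitz with respect to $\delta$ for every $h\ne0$. So along a unit speed curve starting at $q$ we have $\|x'(t)\|_q\le e^t$. Integrating gives
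$$\|p-q\|_q\le e^{\delta(p,q)}-1. \tag{6}$$

Define
$$\rho(t)=\min\{t,t^2\},\qquad g(t)=7\max\{t,\sqrt t\}.$$
Note that $\rho(g(t))\le49t$.

**Lemma 7.** *Let $p,q\in\mathbb X$ and $\delta=\delta(p,q)$.*

1. *$\delta\le g(\mathrm D(p,q))$, and hence $\rho(\delta)\le49\,\mathrm D(p,q)$.*
2. *If $\delta\le1/3$, then $\mathrm D(p,q)\le2\delta^2$.*
3. *If $T\ge e^\delta$, then $\mathrm D(p,Tq)\le2\nu\ln T$.*
4. *If $\lambda$ is a linear form that is positive on $\mathbb X$, then $|\ln\lambda(p)-\ln\lambda(q)|\le\delta$.*

*Proof.* For parts 1 and 2 we may assume $p\neq q$. Let $w(t)=1/\|p-q\|_{q+t(p-q)}$. By (2), $w$ is 1-Lipschitz on $[0,1]$. Moreover,
$$\mathrm D(p,q)=\int_0^1\frac{1-t}{w(t)^2}\,dt,\qquad\delta\le\int_0^1\frac{dt}{w(t)}.$$

*Part 1.* Let $t_0$ be the least $t$ with $w(t)\ge2(1-t)$, and let $w_0=w(t_0)$. On $[0,t_0)$ we have $1/w\le2(1-t)/w^2$. This part of the segment therefore has length at most $2\mathrm D(p,q)$. On $[t_0,1]$ we have $w_0/2\le w\le3w_0/2$. This part has length at most $2(1-t_0)/w_0$, while $\mathrm D(p,q)\ge\frac29(1-t_0)^2/w_0^2$. Hence $\delta\le2\mathrm D(p,q)+\sqrt{18\,\mathrm D(p,q)}\le g(\mathrm D(p,q))$.

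*Part 2.* By (6), $r=\|p-q\|_q\le1.2\,\delta\le0.4$. So $w\ge1/r-1\ge0.6/r$, and $\mathrm D(p,q)\le r^2/0.72\le2\delta^2$.

*Part 3.* By (2) and (B3),
$$\mathrm D(p,Tq)=\phi(p)-\phi(q)+\nu\ln T-\nu-\langle\nabla\phi(q),p\rangle/T .$$
By (B3), $\phi(p)-\phi(q)\le\sqrt\nu\,\delta\le\nu\ln T$. By (B3) and (6), $-\langle\nabla\phi(q),p\rangle\le\nu+\sqrt\nu(e^\delta-1)\le\nu T$.

*Part 4.* By (B2), $|\lambda(h)|\le\lambda(x)\|h\|_x$. Integrate this along a curve from $q$ to $p$. □

### 3.2 Construction of the embedding

The reduction in [2] shrinks an instance until the divergence looks Euclidean. We instead stretch an instance until the divergence looks like waste.

Fix a deep barrier divergence, with $v_j$ and $\lambda_j$ as in (3). Let $Y\subseteq\mathbb Z^4$ be a multiset of $n$ points with coordinates in $[-n^2,n^2]$. Put $\beta=n^2$ and
$$t_j(y)=\beta\bigl(y_j+(9-2j)n^2\bigr),\qquad j=1,\dots,4 .$$
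Then $t_1(y)\ge\dots\ge t_4(y)\ge0$. Give the $n$ members of $Y$ distinct factors $\theta_y\in\{1+i/n:0\le i<n\}$, and map them to
$$x(y)=\theta_y\sum_{j=1}^42^{t_j(y)}v_j\in\mathbb X. \tag{7}$$
The $v_j$ are linearly independent by (3), so these are $n$ distinct points. They can be written down in time polynomial in $n$.

**Lemma 8.** *If $n$ is sufficiently large, every partition $\mathfrak P$ of $Y$ with positive waste satisfies*
$$\frac\beta{20}\,\mathrm{waste}(\mathfrak P)\le\mathrm{cost}(x(\mathfrak P))\le\nu\beta\,\mathrm{waste}(\mathfrak P).$$

*Proof.* Fix $S\in\mathfrak P$ and $y\in S$. Let $c$ be the centroid of $x(S)$, and let $s=\|\max S-y\|_\infty$.

The vector $2^{\beta s+1}x(y)-c$ is a nonnegative combination of the $v_j$. By (B4) and (2),
$$\phi(x(y))-\phi(c)\le\nu(\beta s+1)\ln2 .$$
Sum over all points and use (1). Since the waste is at least 1 and $\beta=n^2$, the upper bound follows.

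By (3) and the ordering of the exponents, $\lambda_j(x(y))=\Theta(2^{t_j(y)})$, with constants that depend only on the $v_i$ and $\lambda_j$. Also $\lambda_j(c)\ge\frac1n\max_{y'\in S}\lambda_j(x(y'))$. Choose a coordinate $j$ that attains $s$. The form $\lambda_j$ is nonzero and nonnegative on the open set $\mathbb X$, hence positive there. So Lemma 7(4) gives
$$\delta(x(y),c)\ge\beta s\ln2-\ln n-O(1).$$
By Lemma 7(1), $\mathrm D\ge\delta/7-1$. Summing, we get
$$\mathrm{cost}(x(\mathfrak P))\ge\frac{\beta\ln2}7\,\mathrm{waste}(\mathfrak P)-O(n\log n).$$
This implies the lower bound for large $n$. □

### 3.3 Proof of non-approximability

*Proof of Theorems 1 and 2.* Suppose that an algorithm returns $\alpha$-approximate partitions. (By computability, centers can be turned into a partition at the loss of a constant factor.) Given a tight system and $s$ as in Lemma 5, build $(Y,k)$ as in Section 2.2, embed it by (7), and run the algorithm.

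By Lemmas 6 and 8, the waste of the returned partition lies between $\omega^LGU$ and $40\nu\alpha\,\omega^LGU$. We can compute this waste exactly. So we can distinguish $\omega\le s$ from $\omega\ge\gamma s$ whenever
$$40\nu\alpha<\gamma^L. \tag{8}$$
By (5), the whole procedure takes time $N^{O(L^2)}$.

If $\alpha$ is constant, a constant $L$ satisfies (8). This proves Theorem 1.

For Theorem 2(a), take $L=\lceil(\log N)^{1/\epsilon}\rceil$. The running time is quasi-polynomial in $N$. By (5), $\log n=O(L^{2+\epsilon})$ and $\log k=O(L^{1+\epsilon})$. So both $(\log n)^{1/2-\epsilon}$ and $(\log k)^{1-\epsilon}$ are $o(L)$, and (8) holds for large $N$.

For Theorem 2(b), fix any $\eta>0$ and take $L=\lceil N^\eta\rceil$. By (5), $\sqrt{\log n/\log\log n}=O(L/\sqrt\eta)$. So $\log\alpha=o(L)$, and (8) holds for large $N$. The running time is $2^{O(N^{2\eta}\log N)}$, and $\eta$ was arbitrary.

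The reduction is deterministic, so a randomized approximation algorithm yields a bounded-error decision procedure with the same running time. □

### 3.4 Concrete barrier divergences

**Itakura–Saito and LogDet.** At rational points, a value of either divergence is a rational number minus the logarithm of a rational number. By (6) and Lemma 7(1), nonzero values are at least inverse exponential in a polynomial of the encoding length. Also, $\phi$ is the logarithm of a rational number of polynomial length. Hence both divergences are computable, uniformly in the dimension.

For $d\ge4$, condition (3) holds with $v_1,v_2,v_3$ the first three unit vectors, $v_4$ the all-ones vector, and $\lambda_j(x)=x_j$. For LogDet with $m\ge4$, take the corresponding diagonal matrices and diagonal entries.

**Gaussians.** Davis and Dhillon [15] cluster Gaussians on $\mathbb R^m$ by Kullback–Leibler divergence. Represent $\mathcal N(\mu,\Sigma)$ by the matrix
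$$\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}.$$
The Kullback–Leibler divergence of two Gaussians is half the LogDet divergence of their matrices, and centroids of such matrices have the same form. So Theorem 3 applies with $\nu=m+1$. Theorems 1 and 2 apply for $m\ge4$, even if all means are zero.

**Polyhedral cones.** Every barrier divergence on a rational polyhedral cone of dimension at least four is deep. Choose nested faces $F_0,\dots,F_3$ of dimensions $0,\dots,3$. Let $v_j$ be a rational point in the relative interior of $F_j$ for $j\le3$, let $v_4\in\mathbb X$ be rational, and let $\lambda_j$ expose $F_{j-1}$.

## 4 An approximation algorithm for barrier $k$-median problems

The algorithm solves a linear program, turns its solution into covering demands on a shallow tree, and rounds on that tree. We describe it with exact real numbers. Constant factor errors in the values of $\mathrm D$ affect only the constants. We assume that $n$ is larger than a suitable constant and that $k<n$, so that $\mathrm{opt}>0$.

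### 4.1 Enclosing centers

There is no triangle inequality for $\mathrm D$. As a substitute, we show that a single center can imitate all centers in a $\delta$-ball. For $x\in\mathbb X$ and $s>0$, define
$$z(x,s)=\begin{cases}x&\text{if }s\le1/6,\\2^{\lceil3s\rceil}x&\text{if }s>1/6.\end{cases}$$

**Lemma 9.** *If $\delta(c,x)\le s$, then for every $q\in\mathbb X$,*
$$\mathrm D(q,z(x,s))=O(\nu)\cdot\bigl(\mathrm D(q,c)+\rho(s)\bigr).$$

*Proof.* Write $z=z(x,s)$. Every $u$ with $\delta(u,c)\le s$ has $\delta(u,x)\le2s$. Apply Lemma 7(2) if $s\le1/6$. Otherwise apply Lemma 7(3), using $2^3>e^2$. In both cases,
$$\mathrm D(u,z)=O(\nu)\,\rho(s). \tag{9}$$
This settles the case $\delta(q,c)\le s$.

Otherwise, choose $u=c+t(q-c)$ with $0<t<1$ and $\delta(u,c)=s$. By Lemma 7(1) and convexity, $\rho(s)/49\le\mathrm D(u,c)\le t\,\mathrm D(q,c)$. The function $f(y)=\mathrm D(y,z)-\mathrm D(y,c)$ is affine, and $f(c)\ge0$. Together with (9), this gives
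$$f(q)\le\frac{f(u)}t\le\frac{\mathrm D(u,z)}t=O(\nu)\,\mathrm D(q,c).\qquad\square$$

### 4.2 Rounding on a tree

Consider a rooted tree of depth at most $h$. Its leaves carry masses $y\ge0$ of total at most $k$. A *demand* is a pair $(v,F)$, where $v$ is a node and $F$ is a set of leaves below $v$. Its *deficit* is $\max\{0,1-y(F)\}$. A node set $\mathcal O$ *serves* $(v,F)$ if some $u\in\mathcal O$ in the subtree of $v$ has a leaf of $F$ below it. Here a node belongs to its own subtree, and a leaf is below itself.

Suppose that there are at most $n^2$ nodes and at most $n^2$ demands, and put $K=\lceil16\ln(20n^4)\rceil$. We round as follows.

1. Set $\tau_{\mathrm{root}}=1/K$. For each child $u$ of a node $v$, set $\tau_u=\tau_v\xi_u/K$, where the $\xi_u$ are independent and uniform in $(0,1]$.
2. Call a demand $(v,F)$ *active* if its deficit is at most $\tau_v$.
3. Visit the nodes bottom up. Add $v$ to $\mathcal O$ if some active demand $(v,F)$ is not yet served.

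An active demand has $F\neq\emptyset$, so all active demands end up served. Because the thresholds are multiplied down the tree, a small threshold at $v$ releases many demands below $v$ at once. This frees the centers that are needed at $v$ and above.

**Lemma 10.** *Let $Q=e(K\ln n)^{h+1}$.*

*(a) A demand of deficit zero is always active. If $\varepsilon\ge1/n$, a demand of deficit at most $\varepsilon$ is inactive with probability at most $Q\varepsilon$.*

*(b) With probability at least $9/10$, we have $|\mathcal O|\le k$.*

*Proof.* (a) The first statement is clear. Let $a=1-1/\ln n$, so that $\mathbb E[\xi_u^{-a}]=\ln n$. By Markov's inequality,
$$\Pr[\tau_v<\varepsilon]\le\varepsilon^a\,\mathbb E[\tau_v^{-a}]\le\varepsilon^a(K\ln n)^{h+1}\le Q\varepsilon .$$

(b) Let $\mathcal X$ consist of the empty set and the sets $F$ of all demands. For $X\in\mathcal X$, let $Y_v(X)$ be the mass of the leaves below $v$ that are not in $X$. We first show that, for each internal node $v$ and each $X\in\mathcal X$, the inequality
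$$\sum_{u\text{ child of }v}\lfloor Y_u(X)+2\tau_u\rfloor\le Y_v(X)+\tau_v \tag{10}$$
fails with probability at most $e^{-K/16}$.

Condition on $\tau_v=\tau$, and put $e_u=\lceil Y_u(X)\rceil-Y_u(X)$. Since $2\tau_u\le2\tau/K<1$,
$$\lfloor Y_u(X)+2\tau_u\rfloor-Y_u(X)=\begin{cases}e_u&\text{if }2\tau_u\ge e_u,\\e_u-1&\text{otherwise.}\end{cases}$$
Children with $e_u>2\tau/K$ contribute a negative amount. Among the other children, let $E$ be the sum of the $e_u$, and let $Z$ count those with $2\tau_u<e_u$. It suffices to show $E-Z\le\tau$, which is clear if $E\le\tau$.

If $E>\tau$, then $Z$ is a sum of independent indicators with mean $EK/(2\tau)\ge K/2$. By the Chernoff bound, $Z\ge EK/(4\tau)\ge E$ except with probability $e^{-K/16}$.

There are at most $2n^4$ pairs $(v,X)$. So all inequalities (10) hold with probability at least $9/10$. Assume that they do. Let $N_v$ be the number of nodes of $\mathcal O$ in the subtree of $v$. We prove the following statement bottom up.

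$(\ast)$ *If $X\in\mathcal X$ and no node of $\mathcal O$ in the subtree of $v$ has a leaf of $X$ below it, then $N_v\le Y_v(X)+2\tau_v$.*

Suppose first that $v\notin\mathcal O$. If $v$ is a leaf, there is nothing to prove. Otherwise apply $(\ast)$ to the children with the same $X$. The $N_u$ are integers, so (10) gives $N_v\le Y_v(X)+\tau_v$.

Now suppose that $v\in\mathcal O$. Then $X$ has no leaf below $v$, so $Y_v(X)=Y_v(\emptyset)$. The node $v$ was added because of an active demand $(v,F)$ that its proper descendants did not serve. So $(\ast)$ applies to the children with the set $F$, and (10) gives
$$N_v-1\le Y_v(F)+\tau_v .$$
For a leaf this inequality is trivial. Since the demand is active, $1\le y(F)+\tau_v$. Adding the two inequalities gives $N_v\le Y_v(\emptyset)+2\tau_v$, as required.

Finally, $(\ast)$ at the root with $X=\emptyset$ gives $|\mathcal O|\le k+2/K<k+1$. □

### 4.3 The linear program

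We guess $\Lambda$ with $\mathrm{opt}\le\Lambda\le2\,\mathrm{opt}$. Since $\mathrm{opt}$ lies between the least cost of a two-point cluster and $\mathrm{cost}(P)$, polynomially many powers of two suffice. Define radii $s_j$ by $\rho(s_j)=2^j\Lambda/n$ for $0\le j\le\lceil\log_2(49n)\rceil$. The set of *candidates* is
$$\mathcal C=P\cup\{z(p,s_j):p\in P,\ j\}.$$
It has $O(n\log n)$ elements. They have polynomial encoding length, because $\mathrm{cost}(P)$ is polynomially bounded by (1) and computability.

**Lemma 11.** *There is an absolute constant $c_0$ such that some set of at most $k$ candidates has cost at most $B=c_0\nu\Lambda$.*

*Proof.* Consider an optimal cluster with center $c$, and let $p$ be its point with the least $\mathrm D(p,c)$. By Lemma 7(1), $\rho(\delta(p,c))\le49\,\mathrm D(p,c)\le49\Lambda$. So there is a least $s_j\ge\delta(p,c)$, and it satisfies $\rho(s_j)\le98\,\mathrm D(p,c)+\Lambda/n$. By Lemma 9, each $q$ in the cluster has $\mathrm D(q,z(p,s_j))=O(\nu)(\mathrm D(q,c)+\Lambda/n)$. Sum over all points. □

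Hence the following linear system is feasible, and we compute a solution. Here $q$ ranges over $P$, $c$ ranges over $\mathcal C$, and $C_q=\sum_cx_{qc}\mathrm D(q,c)$.
$$\sum_cx_{qc}=1,\quad0\le x_{qc}\le y_c,\quad\sum_cy_c\le k,\quad\sum_qC_q\le B,\quad x_{qc}=0\ \text{ if }\mathrm D(q,c)>B. \tag{11}$$
Put $\hat C_q=C_q+B/n$, so that $\sum_q\hat C_q\le2B$.

The algorithm does not need to compute $\delta$. Let $\hat\delta$ be the shortest path metric of the complete graph on $\mathcal C$ with edge lengths $g(\min\{\mathrm D(c,c'),\mathrm D(c',c)\})$. By Lemma 7(1),
$$\delta(c,c')\le\hat\delta(c,c')\le g(\mathrm D(c,c')). \tag{12}$$
From now on, distances refer to $\hat\delta$.

### 4.4 Construction of the tree

At distances below a constant, $\mathrm D$ behaves like a squared metric, and we use the bundles and pairs of [9, 10]. At larger distances, Lemma 9 charges only linearly in the radius, and we use random partitions.

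**Bundles.** Let $r_q=10\sqrt{C_q}$, and call $q\in P$ *near* if $4r_q\le1/9$. For a near point $q$, Markov's inequality and (12) show that the candidates within distance $r_q$ have mass at least $1/2$.

Scan the near points in order of increasing $C_q$. Make $q$ a *representative* unless an earlier representative lies within distance $4r_q$. Each near point $q$ then has a representative $p$, possibly itself, with
$$C_p\le C_q\qquad\text{and}\qquad\hat\delta(q,p)\le4r_q. \tag{13}$$

For a representative $p$, let $\sigma_p$ be the minimum of $1/9$ and the distance to the closest other representative. Then $\sigma_p>0$ and $\sigma_p\ge4r_p$. The *bundle* of $p$ is
$$U_p=\{c\in\mathcal C:\hat\delta(p,c)<\sigma_p/2\}.$$
The bundles are disjoint, and each has mass at least $1/2$. The leaves of the tree are the bundles and the remaining single candidates. The *base point* of a leaf is its representative or its single candidate.

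**Pairs.** Repeatedly match the two closest unmatched representatives, as long as their distance is below $1/9$. For each pair $\{a,b\}$, create a node with children $U_a$ and $U_b$ and base point $a$.

If $\sigma_p<1/9$, then some pair has both members within distance $2\sigma_p$ of $p$. Indeed, at least one of $p$ and its closest representative gets matched, and the first one to be matched has a partner within distance $\sigma_p$.

We give all leaves and pair nodes *radius* $1/6$. The pair nodes and the leaves outside of pairs are called *atoms*.

**Upper levels.** Put
$$L=\left\lceil\sqrt{\ln n/\ln\ln n}\,\right\rceil,\quad\Gamma=n^{1/L},\quad R_0=\max\{1,B/n\},\quad R_j=R_0\Gamma^j\quad(0\le j\le4L).$$
We use the following fact [6, 7]. Given a metric on $M\ge2$ points and $\Delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\Delta$ that splits any fixed set of diameter $r$ with probability $O(r\log M/\Delta)$.

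For each $j$, sample such a partition $\Pi_j$ of the base points of the atoms, with $\Delta=R_j$. The nodes of *level $j$* are the parts of the common refinement of $\Pi_j,\dots,\Pi_{4L}$. Each gets radius $2R_j$ and one of its points as base point. The atoms are children of the level 0 nodes, and a root joins the nodes of level $4L$. The depth is at most $h=4L+3$.

For every non-root node $u$, all candidates below $u$ lie within its radius $s_u$ of its base point $x_u$. The *center of $u$* is $z(x_u,s_u)$. For leaves and pair nodes, this is just the base point.

**Demands.** We create three kinds of demands.

- Each bundle has the demand $(U_p,\{U_p\})$.
- Each pair node has the demand that consists of its two leaves. Its deficit is zero.
- For $q\in P$ and $0\le\ell\le L$, let $F_{q,\ell}$ be the set of leaves that contain a candidate $c$ with $\mathrm D(q,c)\le R_\ell$. Place this demand at a node of the lowest level that contains it, and let $s_{q,\ell}$ be the radius of that node.

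If some $F_{q,\ell}$ is contained only in the root, the run is abandoned. Let $\mathcal G$ be the event that this does not happen. On $\mathcal G$, we apply the rounding of Section 4.2 and open the centers of the nodes in $\mathcal O$.

### 4.5 Proof of the approximation guarantee

**Lemma 12.** *We have $\Pr[\mathcal G]=1-o(1)$ and $\mathbb E[s_{q,\ell}\mathbf 1_{\mathcal G}]=O(\Gamma L\log n)\,R_\ell$.*

*Proof.* By (12) and $R_\ell\ge1$, the base points of the atoms that meet $F_{q,\ell}$ form a set of diameter at most $14R_\ell+1/3$. So $\Pi_j$ splits this set with probability $O(R_\ell\log n/R_j)$. For $j=4L$ this is $O(\log n/n^3)$, and a union bound proves the first claim.

If no partition splits the set, then $s_{q,\ell}=2R_0$. If $j<4L$ is the largest index for which $\Pi_j$ splits it, then $s_{q,\ell}=2\Gamma R_j$. Summing over $j$ proves the second claim. □

**Lemma 13.** *Let $W_q$ be the least divergence from $q$ to an opened center. Then*
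$$\mathbb E[W_q\mathbf 1_{\mathcal G}]=O(\nu Q\Gamma^2L^2\log n)\,\hat C_q .$$

*Proof.* Fix a tree for which $\mathcal G$ holds. We claim that, over the choice of the thresholds,
$$\Pr[F_{q,\ell}\text{ inactive}]\le\frac{Q\hat C_q}{R_\ell},\qquad\Pr[U_p\text{ inactive}]\le\frac{196\,Q\hat C_p}{\sigma_p^2}. \tag{14}$$
If $R_\ell\ge B$, the deficit of $F_{q,\ell}$ is zero by (11). Otherwise it is at most $\hat C_q/R_\ell$ by Markov's inequality. This number is at least $1/n$, so Lemma 10(a) applies. The second bound follows in the same way, since by (12) every $c\notin U_p$ has $\mathrm D(p,c)\ge\sigma_p^2/196$. Note that $R_L\ge B$, so $F_{q,L}$ is always active.

Suppose first that $q$ is near, with representative $p$ as in (13). There are two cases in which $q$ is served at small distance.

- If the demand of $U_p$ is active, then $p$ is opened. Lemma 7(2) gives $W_q=O(C_q)$.
- If it is inactive and $\sigma_p<1/9$, then the demand of the pair close to $p$ opens a center within distance $4r_q+2\sigma_p\le1/3$ of $q$. Lemma 7(2) gives $W_q=O(C_q+\sigma_p^2)$.

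By (13) and (14), these two cases contribute $O(Q\hat C_q)$ to the expectation.

Let $\mathcal A$ be the remaining event: either $q$ is not near, or $\sigma_p=1/9$ and the demand of $U_p$ is inactive. We have
$$\Pr[\mathcal A]=O(Q\hat C_q/R_0). \tag{15}$$
This is trivial if $R_0=B/n$. If $R_0=1$, it follows from $C_q=\Omega(1)$ when $q$ is not near, and from (13) and (14) when $q$ is near.

On $\mathcal A$, take the least $\ell$ for which $F_{q,\ell}$ is active. This demand is served by a node of radius at most $s_{q,\ell}$ that contains a candidate $c$ with $\mathrm D(q,c)\le R_\ell$. By Lemma 9, $W_q=O(\nu)(R_\ell+s_{q,\ell})$. If $\ell\ge1$, then $F_{q,\ell-1}$ is inactive. So, by (14) and (15), the event $\mathcal A$ contributes at most
$$O(\nu Q\hat C_q)\left(\frac{R_0+s_{q,0}}{R_0}+\sum_{\ell=1}^L\frac{R_\ell+s_{q,\ell}}{R_{\ell-1}}\right).$$
Take the expectation over the tree and apply Lemma 12. □

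*Proof of Theorem 3.* Consider the correct guess $\Lambda$. We have $\sum_q\hat C_q\le2B=O(\nu)\,\mathrm{opt}$. Apply Lemma 13 and Markov's inequality, together with Lemmas 10(b) and 12. With probability at least $2/3$, the run is not abandoned, it opens at most $k$ centers, and its cost is
$$O(\nu^2Q\Gamma^2L^2\log n)\cdot\mathrm{opt}.$$
Here $Q=(\log n)^{O(L)}$ and $\Gamma=n^{1/L}$. By the choice of $L$, both are $2^{O(\sqrt{\log n\log\log n})}$.

The algorithm tries all guesses and returns the cheapest solution with at most $k$ centers. If it finds none, it returns the centroid of $P$. Every step takes polynomial time. □

Corollary 4 follows from Theorems 2(a) and 3.

## 5 Discussion

For computable, deep barrier divergences, we have shown that the best polynomial time ratio for $k$-median is $2^{(\log n)^{1/2\pm o(1)}}$, under the assumption of Corollary 4. The behavior of such a divergence at large distances thus makes clustering far harder than its local Euclidean structure suggests. Under the stronger assumption of Theorem 2(b), in its randomized form, the logarithms of our two bounds differ by a factor $O(\log\log n)$. We do not know which bound is closer to the truth.

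Our reduction needs four dimensions. The Itakura–Saito $k$-median problem is solvable in polynomial time for $d=1$ and is $\mathcal{NP}$-hard for $d\ge2$ [2]. Whether it has a constant factor approximation for $d=2$ or $d=3$ remains open. The same question is open for the LogDet divergence on $3\times3$ matrices.

The hard instances have polynomial encoding length, but their spread is exponential in a polynomial of $n$. It would be useful to know the best ratio when the spread is polynomial. Finally, our algorithm is randomized, and we do not know a deterministic algorithm with the same guarantee.
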